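\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bl}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bg}{\bar\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
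\begin{frontmatter}
\title{The minimal energy for steering reflected McKean--Vlasov equations with Poisson jumps to a prescribed law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a reflected McKean--Vlasov equation with Poisson jumps in which an unconstrained control is added to the drift. We determine, with the sharp leading constant, the least quadratic energy that brings the terminal law within Wasserstein distance $\eta$ of a target with finite fourth moment. The coefficients satisfy Lipschitz and growth conditions, and the noise coefficients are H\"older at the terminal time. The diffusion coefficient is scalar and may vanish. The minimal energy is the sum of two explicit functionals, up to a factor arbitrarily close to one and an additive error controlled by a logarithmic moment of the small jumps. One functional is a weighted entropy of the target. The other measures how little mass the target has near the points where jumps land. The estimate is uniform in $\eta$ and over targets with bounded fourth moments. For targets that have local dimensions, it gives the exact logarithmic growth rate of the value under a large terminal penalty. When the logarithmic moment is finite, it also decides which laws can be reached exactly.
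\end{abstract}
\end{frontmatter}

\section{Introduction}
A McKean--Vlasov equation describes one member of a large population whose members interact through their common distribution \cite{Sznitman}. To control such an equation is to control a law. A basic question is therefore how much it costs to produce a given law, exactly or approximately, at a given time.

Reflection and jumps enter when the state is constrained and is exposed to sudden shocks. Well-posedness in this setting was studied by Jarni, Missaoui and Ouknine \cite{Jarni}. Lu and Wang \cite{LuWang} proved the existence of optimal relaxed controls on the half-line, and of optimal strict controls under Roxin's condition. In their model the controller acts on the drift and has no direct influence on either noise. Their compactness method does not tell what such a controller can achieve against the noise, or at what price.

For Brownian motion the answer is F\"ollmer's formula \cite{Follmer,DaiPra}. The least value of $\E\int_0^T|u_t|^2\dd t$ for which $B_T+\int_0^Tu_t\dd t$ has law $\mu$ is twice the entropy of $\mu$ relative to the law of $B_T$. Mean-field versions and related controllability results for nondegenerate diffusions are due to Backhoff, Conforti, Gentil and L\'eonard \cite{BCGL}, Porretta \cite{Porretta} and Barbu \cite{Barbu}.

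In the presence of jumps, Schr\"odinger bridges are still governed by relative entropy, but they alter the jump intensity \cite{ZC,DPZ}. The theory of semimartingale transport \cite{TT,LN,HL} provides existence, duality and equivalent formulations, rather than the value. For linear systems with jumps, Liu and Tsiotras \cite{LT} steer the covariance. When only the drift is controlled, the energy is no longer a relative entropy. A jump that occurs a time $s$ before the horizon cannot be prevented, and repairing it over a distance $r$ costs $r^2/s$.

This paper gives a counterpart of F\"ollmer's formula for that situation. We keep the nonlinear noise coefficients and the reflection of \cite{LuWang}, and we replace the compact action set by an additive control with quadratic cost. We allow any dimension, with a scalar diffusion coefficient. On the half-line this is no restriction, and the only hypothesis on the noise coefficients beyond those of \cite{LuWang} is H\"older continuity at the terminal time.

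Let $\mu$ be a target with finite fourth moment. Let $\bs(x)$ and $\bg(x,z)$ be the noise coefficients evaluated at time $T$ and at the law $\mu$, and let $y(x,z)$ be the position after a reflected jump from $x$. For a tolerance $\eta\in(0,1]$ put
\begin{align}
H_\eta(\mu)&=2\int\bs(x)^2\log^+\frac{\mu(\Bl(x,\eta))}{|\Bl(x,\eta)|}\,\mu(\dd x),\label{eq:H}\\
G_\eta(\mu)&=2\iint\int_0^{|\bg(x,z)|}r\log\frac1{\mu(\Bl(y(x,z),r))\vee\eta^2}\,\dd r\,\nu(\dd z)\mu(\dd x).\label{eq:G}
\end{align}
Here $\Bl(x,r)$ is the closed ball, $|\Bl(x,r)|$ is its volume and $\nu$ is the L\'evy measure. The first functional charges the peaks of $\mu$, and the second charges its holes.

Our results are the following. First, the least energy that brings the terminal law within $W_2$-distance $\eta$ of $\mu$ is $H_\eta(\mu)+G_\eta(\mu)$, up to a factor arbitrarily close to one and an additive error (Theorem \ref{thm:main}). The error is always $o(\log(1/\eta))$, and it is bounded under a logarithmic moment condition on the small jumps. Second, if $\mu$ has local dimensions, the control problem with terminal cost $\lambda W_2^2(\cL_{X_T},\mu)$ has value $(c(\mu)+o(1))\log\lambda$, with an explicit geometric constant $c(\mu)$ (Corollary \ref{cor:log}). Finally, under the logarithmic moment condition the formula extends to $\eta=0$ and characterizes the reachable laws (Corollary \ref{cor:exact}). These results concern the value. We make no claim that the infimum is attained.

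Several tools are borrowed. We use the distance to a measure of Chazal, Cohen-Steiner and M\'erigot \cite{CCM}, the description of F\"ollmer's drift as a filter for a hidden endpoint (see \cite{EM}), the information identity of Duncan and of Kadota, Zakai and Ziv \cite{Duncan,KZZ}, and Fleming's logarithmic transformation \cite{Fleming}. The link between information at small distortion and dimension goes back to R\'enyi; see \cite{KD}. The main work is to handle the late jumps while keeping the terminal law exact, to allow a degenerate diffusion, and to show that the two costs add with no loss in the constant.

Section 2 formulates the problem. Section 3 proves the upper bound, the lower bound and their consequences. The Appendix states the results that we quote.

\section{Preliminaries and Problem Formulation}
Fix $T>0$, integers $d\ge1$ and $0\le k\le d$, and the state space $\cO=[0,\infty)^k\times\R^{d-k}$. The half-line is the case $d=k=1$, and $k=0$ means that there is no reflection. Let $\mathsf p$ be the projection onto $\cO$, and fix $x_0\in\cO$. We write $\mathcal P_2(\cO)$ for the laws with finite second moment, $W_2$ for the quadratic Wasserstein distance and $\cL_\xi$ for the law of $\xi$.

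\subsection{The Skorokhod Reflection Problem}
\begin{definition}
Let $I$ be a c\`adl\`ag path in $\R^d$ starting in $\cO$. Its reflection is the $\cO$-valued path $X=I+K$, where $K$ is c\`adl\`ag and starts at $0$, $K^i=0$ for $i>k$, and, for $i\le k$, $K^i$ is nondecreasing with $\int X^i_t\,\dd K^i_t=0$.
\end{definition}
The reflection exists, is unique, and is a Lipschitz function of $I$ (Lemma \ref{lem:skor}). Its jumps are given by $X_t=\mathsf p(X_{t-}+I_t-I_{t-})$.

\subsection{Basic Assumptions}
Let $\nu$ be a L\'evy measure on $R_0=\R^l\setminus\{0\}$, and let $\|\cdot\|_q$ be the norm of $L^q(\nu)$. The coefficients $b(t,x,\mu)\in\R^d$, $\sigma(t,x,\mu)\in[0,\infty)$ and $\gamma(t,x,\mu,z)\in\R^d$ are Borel functions. There are constants $L,\kappa>0$ for which the following conditions hold for all values of the arguments. We abbreviate $\langle x,\mu\rangle=1+|x|+W_2(\mu,\delta_0)$.

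\begin{assumption}[Lipschitz condition]
\begin{align*}
&|b(t,x,\mu)-b(t,x',\mu')|+|\sigma(t,x,\mu)-\sigma(t,x',\mu')|\\
&\qquad+\|\gamma(t,x,\mu,\cdot)-\gamma(t,x',\mu',\cdot)\|_2\le L\bigl(|x-x'|+W_2(\mu,\mu')\bigr).
\end{align*}
\end{assumption}

\begin{assumption}[Growth condition]
\[
|b(t,x,\mu)|+\sigma(t,x,\mu)+\|\gamma(t,x,\mu,\cdot)\|_2+\|\gamma(t,x,\mu,\cdot)\|_4\le L\langle x,\mu\rangle .
\]
\end{assumption}

\begin{assumption}[Regularity at the terminal time]
\[
|\sigma(t,x,\mu)-\sigma(T,x,\mu)|+\|\gamma(t,x,\mu,\cdot)-\gamma(T,x,\mu,\cdot)\|_2\le L(T-t)^\kappa\langle x,\mu\rangle .
\]
\end{assumption}

\subsection{Admissible Controls}
\begin{definition}
An admissible control is a tuple $\alpha=(\Omega,\cF,\{\cF_t\},\mathbb P,B,N,u,X,K)$ with the following properties.
\begin{enumerate}
\item $B$ is a $d$-dimensional $\{\cF_t\}$-Brownian motion and $N$ is an $\{\cF_t\}$-Poisson random measure with intensity $\dd t\,\nu(\dd z)$. Its compensated version is $\widetilde N$.
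\item $u$ is progressively measurable, $\R^d$-valued, and $J(\alpha):=\E\int_0^T|u_t|^2\dd t<\infty$.
\item $X$ is adapted, $\E\sup_t|X_t|^2<\infty$, and, with $\mu_t=\cL_{X_t}$,
\begin{equation}\label{eq:state}
\dd X_t=(b(t,X_t,\mu_t)+u_t)\dd t+\sigma(t,X_t,\mu_t)\dd B_t+\int_{R_0}\gamma(t,X_{t-},\mu_t,z)\widetilde N(\dd t,\dd z)+\dd K_t,
\end{equation}
where $X_0=x_0$ and $K$ is the reflecting process.
\end{enumerate}
For $\mu\in\mathcal P_2(\cO)$ and $\eta\ge0$, the minimal energy is
\[
V_\eta(\mu)=\inf\{J(\alpha):\ W_2(\cL_{X_T},\mu)\le\eta\},\qquad\inf\emptyset=\infty .
\]
\end{definition}
We write $b_t,\sigma_t,\gamma_t(z)$ for the coefficients in \eqref{eq:state}.

\begin{remark}
In \cite{LuWang}, $d=1$ and $\sigma$ is $\R^m$-valued. By L\'evy's theorem, $\sigma\cdot\dd B=|\sigma|\dd B'$ for a real Brownian motion $B'$, and conversely on an extension of the space. Since the probability space is part of the control, that case is covered by using $|\sigma|$.
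\end{remark}

\subsection{Well-posedness and a Comparison Inequality}
Picard iteration, with Lemma \ref{lem:skor} and the inequalities of Doob and Gronwall, gives a unique solution of \eqref{eq:state} for every square-integrable $u$. It also gives the standard bounds
\begin{equation}\label{eq:apriori}
\E\sup_t|X_t|^2\le C(1+J(\alpha)),\qquad\E|X_t-X_r|^2\le C|t-r|(1+J(\alpha)).
\end{equation}
The same iteration applies when the drift contains a further Lipschitz feedback term. The next inequality is essentially Tanaka's \cite{Tanaka}.

\begin{lemma}\label{lem:comp}
Let $X$ and $X'$ be the reflections of processes with differentials $a\,\dd t+\sigma\dd B+\int\gamma\,\widetilde N(\dd t,\dd z)$ and $a'\dd t+\sigma'\dd B$, where $\sigma,\sigma'$ are scalar. Then $D=X-X'$ satisfies, up to the differential of a local martingale,
\[
\dd|D|^2\le\bigl(2D\cdot(a-a')+d\,|\sigma-\sigma'|^2+\|\gamma\|_2^2\bigr)\dd t .
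\]
\end{lemma}
\begin{proof}
In It\^o's formula the reflecting processes contribute
$2\int D_t\cdot(\dd K_t-\dd K'_t)-\sum_t|K_t-K_{t-}|^2$. This is nonincreasing, since $D\cdot\dd K=-X'\cdot\dd K\le0$ and $-D\cdot\dd K'=-X\cdot\dd K'\le0$.
\end{proof}
Whenever we take expectations in such an inequality, the process on the left is nonnegative. The local martingale is then removed by localization and Fatou's lemma.

\subsection{The Functionals of the Target}
Given $\mu$, set
\[
\bs(x)=\sigma(T,x,\mu),\quad\bg(x,z)=\gamma(T,x,\mu,z),\quad y(x,z)=\mathsf p(x+\bg(x,z)),\quad\rho_\eta(x)=\frac{\mu(\Bl(x,\eta))}{|\Bl(x,\eta)|}.
\]
Note that $|y(x,z)-x|\le|\bg(x,z)|$. The limit $\rho_0=\lim_{\eta\downarrow0}\rho_\eta$ exists $\mu$-a.e. It is the density on the absolutely continuous part of $\mu$ and is $+\infty$ on the singular part. Define $H_\eta$ and $G_\eta$ for $\eta\in[0,1]$ by \eqref{eq:H} and \eqref{eq:G}, using $\rho_0$ and $0\cdot\infty=0$ when $\eta=0$. The error term is
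\[
S_\eta(\mu)=\iint|\bg(x,z)|^2\log^+\frac1{|\bg(x,z)|\vee\eta}\,\nu(\dd z)\mu(\dd x).
\]
For $\eta>0$ all three functionals are $O(\log(2/\eta))$.

\begin{remark}
We have $S_0(\mu)<\infty$ if $|\bg(x,z)|\le C(1+|x|)|z|$ and $\int_{|z|\le1}|z|^2\log(1/|z|)\nu(\dd z)<\infty$. The latter holds for every L\'evy measure with Blumenthal--Getoor index less than $2$.
\end{remark}

\section{Main Results and Proofs}
Throughout this section (A.1)--(A.3) are in force. Fix $M>0$, a target $\mu$ with $\int|x|^4\dd\mu\le M$, and $\theta\in(0,1/4)$. Put
\[
\beta=\min\{\theta/(2d+6),\ \kappa\}.
\]
Constants $C$ depend only on $d,T,x_0,L,\kappa,M,\theta$, and the constants in $O(\theta)$ are absolute. The letter $s$ denotes the remaining time $T-t$.

We begin with three lemmas. The first singles out the jumps that need individual attention. There are almost surely finitely many of them.

\begin{lemma}[Essential jumps]\label{lem:ess}
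There are sets $E_s\subset R_0$, $0<s\le1$, jointly measurable in $(s,z)$, such that $\nu(E_s)\le Cs^{-\beta}$ and, for $0<\eta\le1$,
\[
\int_{\eta^2}^1\int\int_{E_s^c}|\bg(x,z)|^2\nu(\dd z)\mu(\dd x)\frac{\dd s}s\le C(1+S_\eta).
\]
\end{lemma}
\begin{proof}
Let $a=\beta/(2d+4)$ and $r=s^a$. There are at most $Cr^{-2d}$ points $x'\in\cO\cap(r/\sqrt d)\mathbb Z^d$ with $|x'|\le1/r$. Let $E_s$ be the union over these points of $\{z:|\bg(x',z)|>r\}$. By Chebyshev's inequality each of these sets has measure at most $Cr^{-4}$, which gives the first claim.

Every $x\in\cO$ with $|x|\le1/r$ is within $r$ of some $x'$. If $z\notin E_s$ and $|\bg(x,z)|>2r$, then $|\bg(x,z)|\le2|\bg(x,z)-\bg(x',z)|$. Hence, for all $x\in\cO$,
\[
\int_{E_s^c}|\bg|^2\dd\nu\le\int|\bg|^2\1_{\{|\bg|\le2s^a\}}\dd\nu+4L^2s^{2a}+C(1+|x|^2)\1_{\{|x|>s^{-a}\}}.
\]
Integrate against $\dd s/s$ on $[\eta^2,1]$. The first indicator gives at most $C(1+\log^+(1/(|\bg|\vee\eta)))$ and the second at most $C\log^+|x|$. Now integrate against $\mu$.
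\end{proof}

For $0<m<1$ let $r_m(y)=\min\{r\ge0:\mu(\Bl(y,r))\ge m\}$, as in \cite{CCM}. This function is $1$-Lipschitz in $y$ and nondecreasing in $m$.

\begin{lemma}[Distance to the target]\label{lem:dist}
We have
\begin{equation}\label{eq:Gr}
G_\eta=\iint\int_{\eta^2}^1\bigl(r_m(y(x,z))\wedge|\bg(x,z)|\bigr)^2\frac{\dd m}m\,\nu(\dd z)\mu(\dd x).
\end{equation}
Moreover, for $0<r\le1$ and $0<m\le1/2$,
\begin{equation}\label{eq:rm}
\mu\{x:|x|\le1/r,\ r_m(x)>r\}\le Cmr^{-2d},\qquad\int r_m^2\dd\mu\le Cm^{1/(d+2)}.
\end{equation}
\end{lemma}
\begin{proof}
Since $r_m(y)>r$ exactly when $\mu(\Bl(y,r))<m$, Fubini's theorem gives \eqref{eq:Gr}. Cover $\Bl(0,1/r)$ by $Cr^{-2d}$ cubes of diameter $r$. A cube containing a point with $r_m(x)>r$ has mass less than $m$. This is the first bound in \eqref{eq:rm}. As $r_m(x)\le|x|+C$, that bound and the fourth moment give $\int r_m^2\dd\mu\le Cr^2+Cmr^{-2d-2}$. Take $r=m^{1/(2d+4)}$.
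\end{proof}

The third lemma steers the diffusion towards a random endpoint $Z$ without disclosing $Z$ too early.

\begin{lemma}[A bridge with a hidden endpoint]\label{lem:bridge}
Let $\pi$ be a law on $\cO$ with finite fourth moment and let $0<\ep\le1$. There are a variable $Z\sim\pi$, a filtration $(\cG_t)_{T-\ep\le t<T}$, a $\cG$-Brownian motion $W$, and a $\cG$-adapted process $Y$ which is the reflection of a process with differential $v\,\dd t+\Sigma\,\dd W$, such that
\begin{equation}\label{eq:br1}
\E\bigl[|Y_t-Z|^2+|\Sigma_t-\bs(Z)|^2\,\big|\,Z\bigr]\le C\bs(Z)^2s
\end{equation}
and, whenever $0<\eta^2\le\ep$,
\begin{equation}\label{eq:br2}
\E\int_{T-\ep}^{T-\eta^2}|v_t|^2\dd t\le2(1+\theta)^2\int\bs(x)^2\log^+\frac{\pi(\Bl(x,\eta))}{|\Bl(x,\eta)|}\pi(\dd x)+C\int(1+|x|^4)\dd\pi .
\end{equation}
The construction is measurable in $(\pi,\ep)$.
\end{lemma}
\begin{proof}
Split $\cO$ into $\{\bs=0\}$ and the levels $\{\ell_j\le\bs<\ell_{j+1}\}$, where $\ell_j=(1+\theta)^j$, $j\in\mathbb Z$. The piece containing $Z$ is disclosed at the initial time. On $\{\bs(Z)=0\}$ we disclose $Z$ and take $Y=Z$, $v=0$, $\Sigma=0$ and an independent $W$.

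Now condition on a level of mass $p_j>0$. Let $\pi_j$ be the conditional law, $\ell=\ell_j$, and $\sigma_j=(\bs\vee\ell_j)\wedge\ell_{j+1}$. Then $\sigma_j$ is $L$-Lipschitz and $\sigma_j(Z)=\bs(Z)$. Take a standard Gaussian vector $\Gamma$ and a Brownian motion $B'$, with $Z,\Gamma,B'$ independent. Put $Z'=Z+\ell\sqrt\ep\,\Gamma$ and solve the reflected equation
\[
\dd Y_t=\frac{Z-Y_t}s\dd t+\sigma_j(Y_t)\dd B'_t+\dd K'_t,\qquad Y_{T-\ep}=\mathsf p(Z').
\]
Let $e_q(s)=\E[|Y_t-Z|^q\mid Z]$. Since $(Y-Z)\cdot\dd K'\le0$, It\^o's formula gives
\[
\frac{e_2(s)}{s^2}\le\frac{d\,\ell^2}\ep+d\int_s^\ep\E[\sigma_j(Y_{T-r})^2\mid Z]\frac{\dd r}{r^2},\qquad
\frac{e_4(s)}{s^4}\le\frac{C\ell^4}{\ep^2}+C\ell^2\int_s^\ep e_2(r)\frac{\dd r}{r^4}.
\]
Thus $e_2\le C\ell^2s$ and $e_4\le C\ell^4s^2$. With $\Sigma=\sigma_j(Y)$ this proves \eqref{eq:br1}. Since $|\sigma_j(Y)^2-\bs(Z)^2|\le C\ell|Y-Z|$, the first inequality improves to $e_2(s)\le d\,\bs(Z)^2s(1+C\sqrt s)$. Also $|\sigma_j(Y)^{-2}-\bs(Z)^{-2}|\le C\ell^{-3}|Y-Z|$. Therefore
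\begin{equation}\label{eq:phi}
\varphi_t:=\frac{Z-Y_t}{s\,\sigma_j(Y_t)}\qquad\text{satisfies}\qquad\E|\varphi_t|^2\le\frac ds+\frac C{\sqrt s}.
\end{equation}

Let $\dd\Theta=\varphi\,\dd t+\dd B'$, and let $\cG$ be generated by $Z'$ and $\Theta$. The process $Y$ solves the Lipschitz reflected equation $\dd Y=\sigma_j(Y)\dd\Theta+\dd K'$, so it is $\cG$-adapted. Put $\hat\varphi_t=\E[\varphi_t\mid\cG_t]$. By Lemma \ref{lem:duncan}, $\dd W=\dd\Theta-\hat\varphi\,\dd t$ defines a $\cG$-Brownian motion, so $Y$ has the required form with $v=\sigma_j(Y)\hat\varphi$. Bayes' formula expresses $\hat\varphi$ measurably in $(\pi,\ep)$.

Let $t_*=T-\eta^2$ and $m_j=\int|x|^2\dd\pi_j$. Lemmas \ref{lem:duncan} and \ref{lem:info} and \eqref{eq:phi} give
\[
\E\int_{T-\ep}^{t_*}|\hat\varphi|^2\dd t\le d\log\frac\ep{\eta^2}+C+d\log\Bigl(1+\frac{m_j}{\ell^2\ep}\Bigr)-2I(Z;Y_{t_*}).
\]
Apply Lemma \ref{lem:info}(iii) to $F(x,y)=-\log\pi_j(\Bl(x,\eta))-|x-y|^2/\eta^2$. On a cube $Q$ of diameter $\eta$ we have $\pi_j(\Bl(x,\eta))\ge\pi_j(Q)$. Summing over a grid of such cubes gives $\sup_y\int e^{F(x,y)}\pi_j(\dd x)\le C$. Hence
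\[
I(Z;Y_{t_*})\ge-\int\log\pi_j(\Bl(x,\eta))\pi_j(\dd x)-C(1+\ell^2).
\]
Since $\pi_j\le\pi/p_j$ and $\log(\ep+m_j/\ell^2)\le m_j/\ell^2$, we obtain
\[
\E\int_{T-\ep}^{t_*}|\hat\varphi|^2\dd t\le2\int\log^+\frac{\pi(\Bl(x,\eta))}{|\Bl(x,\eta)|}\pi_j(\dd x)+2\log\frac1{p_j}+\frac{d\,m_j}{\ell^2}+C(1+\ell^2).
\]
Now $|v|\le(1+\theta)\ell|\hat\varphi|$, and $\ell\le\bs$ on the level. Multiply by $(1+\theta)^2\ell_j^2p_j$ and sum over $j$. Use $p\log(1/p)\le1$ when $\ell_j\le1$, and $p\log(1/p)\le3p\log\ell_j+\ell_j^{-3}$ when $\ell_j>1$. This gives $\sum_j\ell_j^2p_j\log(1/p_j)\le C(1+\int\bs^4\dd\pi)$, and \eqref{eq:br2} follows.
\end{proof}

\subsection{Construction of Nearly Optimal Controls}
\begin{proposition}\label{prop:up}
For $0\le\eta\le1$,
\[
V_\eta(\mu)\le(1+O(\theta))(H_\eta+G_\eta)+C(1+S_\eta).
\]
\end{proposition}
\begin{proof}
Put $m(s)=s^{1-2\beta}$. By Lemma \ref{lem:ess} we can fix $\delta<T\wedge1$, independently of $\mu$, so that
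\begin{equation}\label{eq:delta}
m(\delta)\le\frac12,\qquad\int_0^\delta\frac{\nu(E_s)}{m(s)}\dd s\le\theta .
\end{equation}
By \eqref{eq:rm} and $\beta\le1/(2d+6)$,
\begin{equation}\label{eq:small}
\nu(E_s)\int r_{m(s)}^2\dd\mu\le Cs^\beta,\qquad s\le\delta .
\end{equation}
Let $\tau_0=T-\delta$. Let $(\tau_i,z_i)$, $1\le i\le n$, be the atoms $(t,z)$ of $N$ with $t>\tau_0$ and $z\in E_s$, in increasing order of time. Put $\tau_{n+1}=T$ and $\ep_i=T-\tau_i$. The number $n$ is Poisson with mean at most $\theta$, so $p_0:=\mathbb P(n=0)\ge1-\theta$.

\emph{Step 1: a destination process with terminal law $\mu$.}
Let $Z_0$ have a law $\pi_0$ to be chosen, independently of $N$. For $i\ge1$ put $y_i=y(Z_{i-1},z_i)$. Let $\pi_i$ be $\mu$ conditioned on $\Bl(y_i,r_{m(\ep_i)}(y_i))$, and draw $Z_i$ from $\pi_i$. Then $\pi_i\le\mu/m(\ep_i)$. By \eqref{eq:delta}, the kernel
\[
R(x,\cdot)=\mathbb P(n\ge1,\ Z_n\in\cdot\mid Z_0=x)
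\]
satisfies $R(x,\cdot)\le\theta\mu$, and its mass is $1-p_0$. So $\pi\mapsto(\mu-\pi R)/p_0$ maps probability measures to probability measures. It contracts total variation by the factor $(1-p_0)/p_0<1$. Let $\pi_0$ be its fixed point. Then
\[
\cL_{Z_n}=p_0\pi_0+\pi_0R=\mu .
\]

Put $Z(t)=Z_i$ on $[\tau_i,\tau_{i+1})$. The event that none of $\tau_1,\dots,\tau_n$ exceeds $t$ is independent of $Z(t)$ and has probability at least $p_0$. Hence
\begin{equation}\label{eq:dom}
\cL_{Z(t)}\le\mu/p_0 .
\end{equation}
In particular $\pi_0\le\mu/p_0\le\mu/m(\ep_0)$. From \eqref{eq:delta} and $\nu(E_s)\le Cs^{-\beta}$ we also get
\begin{equation}\label{eq:sum}
\E\sum_{i=0}^n\pi_i\le(1+O(\theta))\mu,\qquad\E\sum_{i=0}^n\log(1/\ep_i)\,\pi_i\le C\mu .
\end{equation}
Put $A_i=r_{m(\ep_i)}(y_i)\wedge|\bg(Z_{i-1},z_i)|$. Since $r_m$ is $1$-Lipschitz,
\begin{equation}\label{eq:move}
|Z_i-y_i|\le A_i+r_{m(\ep_i)}(Z_{i-1}).
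\end{equation}
By the compensation formula, \eqref{eq:small} and \eqref{eq:dom}, the measure $\E\sum_{i\ge1}|Z_i-Z_{i-1}|^2\delta_{\tau_i}$ is at most $C\dd t$. By Cauchy--Schwarz,
\[
|Z_n-Z(t)|^2\le\sum_{t<\tau_i<T}2^{n-i+1}|Z_i-Z_{i-1}|^2.
\]
The conditional mean of $2^{n-i}$ given the past at $\tau_i$ is at most $e^\theta$. Thus
\begin{equation}\label{eq:ZZ}
\E|Z_n-Z(t)|^2\le Cs .
\end{equation}

\emph{Step 2: an adapted guide.}
We realize each $Z_i$ as the hidden endpoint of the bridge of Lemma \ref{lem:bridge} with data $(\pi_i,\theta^2\ep_i)$, using fresh randomness independent of $N$. On $[\tau_i,\tau_{i+1})$ we define $Y,v,\Sigma$ and the increments of $B$ in two phases.
\begin{itemize}
\item While $s>\theta^2\ep_i$ (the waiting phase), $Y$ rests at the initial point of this bridge, $v=0$, $\Sigma=0$, and $B$ follows an independent Brownian motion.
\item While $s\le\theta^2\ep_i$, the processes $Y,v,\Sigma$ are those of the bridge, and $\dd B=\dd W$.
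\end{itemize}
Before $\tau_0$, $B$ is an independent Brownian motion.

Let $\cF_t$ be generated by $B$ and $N$ up to time $t$, by all abandoned bridges with their endpoints, and by the filtration $\cG$ of the current bridge, whose initial $\sigma$-field is disclosed at $\tau_i$. Given $N$ and the earlier bridges, the current $W$ is a $\cG$-Brownian motion. So $B$ is an $\{\cF_t\}$-Brownian motion. The future of $N$ is independent of $\cF_t\vee\sigma(Z(t))$. So $N$ is an $\{\cF_t\}$-Poisson measure, and the compensation formula remains valid for integrands that involve $Z(t-)$.

By \eqref{eq:br1} and \eqref{eq:dom}, and because $s>\theta^2\ep_i$ in a waiting phase,
\begin{equation}\label{eq:YZ}
\E|Y_t-Z(t)|^2\le Cs,\qquad\E\Sigma_t^2\le C,\qquad\E\int_{\tau_0}^T|\Sigma_t-\bs(Z(t))|^2\frac{\dd t}s\le C .
\end{equation}
For the last bound, the $i$th waiting phase contributes at most $2\log(1/\theta)\bs(Z_i)^2$, and \eqref{eq:sum} applies. Summing \eqref{eq:br2} over the bridges, with $\pi_i\le\mu/m(\ep_i)$ and \eqref{eq:sum}, gives
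\begin{equation}\label{eq:v}
\E\int_{\tau_0}^{T-\eta^2}|v_t|^2\dd t\le(1+O(\theta))H_\eta+C,\qquad0<\eta^2\le\delta .
\end{equation}

\emph{Step 3: the control.}
Put $u=0$ before $\tau_0$. On $[\tau_0,T)$ put $D=X-Y$ and
\begin{equation}\label{eq:u}
u_t=v_t-\frac{D_t}s-b_t+\int_{E_s}\gamma_t(z)\nu(\dd z).
\end{equation}
The closed-loop equation is well posed on compact subintervals of $[0,T)$. Between the times $\tau_i$, Lemma \ref{lem:comp} applies to $X$ and $Y$, with $a-a'=-D/s$ and jump coefficient $\gamma_t\1_{E_s^c}$.

Let $f(t)=\E|D_t|^2$, which is locally bounded on $[\tau_0,T)$. By \eqref{eq:ZZ}, \eqref{eq:YZ}, (A.1) and (A.3),
\begin{align}
\E|X_t-Z(t)|^2+W_2^2(\mu_t,\mu)&\le C(f(t)+s),\label{eq:c1}\\
\E|\sigma_t-\bs(Z(t))|^2+\E\|\gamma_t-\bg(Z(t),\cdot)\|_2^2&\le C(f(t)+s^\beta).\label{eq:c2}
\end{align}
For $i\ge1$ we have $X_{\tau_i}=\mathsf p(X_{\tau_i-}+\gamma_{\tau_i}(z_i))$. So \eqref{eq:move} gives $|D_{\tau_i}|\le A_i+A_i'$, where
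\[
A_i'=|X_{\tau_i-}-Z_{i-1}|+|\gamma_{\tau_i}(z_i)-\bg(Z_{i-1},z_i)|+r_{m(\ep_i)}(Z_{i-1})+|Z_i-Y_{\tau_i}|.
\]
Estimate the first three terms by \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:small}. By \eqref{eq:br1}, the last has conditional second moment at most $C\ep_i(1+|Z_{i-1}|^2+|Z_i-Z_{i-1}|^2)$. The compensation formula then yields
\begin{equation}\label{eq:kick}
\E\sum_{i\ge1}A_i^2\delta_{\tau_i}\le C\dd t,\qquad\E\sum_{i\ge1}A_i'^2\delta_{\tau_i}\le C(s^{-\beta}f(t)+s^\beta)\dd t .
\end{equation}
Apply Lemma \ref{lem:comp} to $|D|^2/s^2$ on each $[\tau_i,\tau_{i+1})$ and sum. The feedback cancels the derivative of the weight, so
\[
\frac{f(t)}{s^2}\le C+C\int_{\tau_0}^t\frac{1+(T-r)^{-\beta}f(r)}{(T-r)^2}\dd r .
\]
Gronwall's lemma gives
\begin{equation}\label{eq:f}
f(t)\le Cs .
\end{equation}

\emph{Step 4: the energy.}
Let $0<\eta^2\le\delta$ and $t_*=T-\eta^2$. On $[\tau_i,\tau_{i+1})$ put $\omega(s)=1$ for $s>\theta^2\ep_i$ and $\omega(s)=1+1/\theta$ otherwise. As $v=0$ in the waiting phase,
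\begin{equation}\label{eq:split}
|v-D/s|^2\le(1+\theta)|v|^2+\omega|D|^2/s^2 .
\end{equation}
The weight $\psi(s)=s^{-2}\int_0^s\omega$ satisfies $\psi'+2\psi/s=\omega/s^2$, $\psi(\ep_i)=(1+\theta)/\ep_i$ and $\psi\le C/s$. Lemma \ref{lem:comp}, applied to $\psi|D|^2$ on each interval, gives
\begin{align*}
\E\int_{\tau_0}^{t_*}\frac{\omega|D|^2}{s^2}\dd t
&\le(1+\theta)\E\sum_{\tau_i\le t_*}\frac{|D_{\tau_i}|^2}{\ep_i}+C\,\E\int_{\tau_0}^{t_*}\Bigl(|\sigma_t-\Sigma_t|^2+\int_{E_s^c}|\gamma_t|^2\dd\nu\Bigr)\frac{\dd t}s\\
&\le(1+\theta)^2\E\sum_{i\ge1,\ \tau_i\le t_*}\frac{A_i^2}{\ep_i}+C(1+S_\eta).
\end{align*}
The second line uses \eqref{eq:dom}, \eqref{eq:YZ}, \eqref{eq:c2}--\eqref{eq:f} and Lemma \ref{lem:ess}. By \eqref{eq:dom}, the substitution $m=m(s)\ge s$, and \eqref{eq:Gr}, the remaining expectation is at most
\[
\frac1{p_0}\int_{\eta^2}^\delta\iint\bigl(r_{m(s)}(y(x,z))\wedge|\bg(x,z)|\bigr)^2\nu(\dd z)\mu(\dd x)\frac{\dd s}s\le\frac{G_\eta}{p_0(1-2\beta)}.
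\]
The last two terms of \eqref{eq:u} have second moment at most $Cs^{-\beta}$. Together with \eqref{eq:v} and \eqref{eq:split}, this proves
\begin{equation}\label{eq:energy}
\E\int_0^{T-\eta^2}|u_t|^2\dd t\le(1+O(\theta))(H_\eta+G_\eta)+C(1+S_\eta).
\end{equation}

\emph{Step 5: conclusion.}
Switch the control off at time $T-\eta^2$. By \eqref{eq:c1} and \eqref{eq:f}, the law at that time is within $C\eta$ of $\mu$. The uncontrolled motion that follows has mean square at most $C\eta^2$. So $W_2(\mu_T,\mu)\le C_1\eta$.

Given $\eta\in(0,1]$, apply this with $c\eta$ in place of $\eta$, where $c=\min\{\sqrt\delta,1/C_1\}$. From their definitions, $H_{c\eta},G_{c\eta},S_{c\eta}$ exceed $H_\eta,G_\eta,S_\eta$ by at most $C$. This proves the proposition for $\eta>0$.

For $\eta=0$ we may assume that $H_0+G_0+S_0<\infty$. Clearly $G_\eta\le G_0$ and $S_\eta\le S_0$. Also $\log^+\rho_\eta\le\log^+\rho_0+(\rho_\eta/\rho_0)^{1/2}$ and $\int(\rho_\eta/\rho_0)\dd\mu\le\int\rho_\eta\dd x=1$. By Cauchy--Schwarz, $H_\eta\le H_0+C$. Letting $\eta\downarrow0$ in \eqref{eq:energy} shows that the control \eqref{eq:u}, never switched off, is admissible and obeys the required bound. By \eqref{eq:apriori}, \eqref{eq:c1} and \eqref{eq:f}, its terminal law is $\mu$.
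\end{proof}

\subsection{A Lower Bound for All Controls}
\begin{proposition}\label{prop:low}
Let $0<\eta\le1$, and let $\alpha$ be admissible with $W_2(\mu_T,\mu)\le\eta$. Then
\[
H_\eta+G_\eta\le(1+O(\theta))J(\alpha)+C(1+S_\eta).
\]
\end{proposition}
\begin{proof}
Write $J=J(\alpha)$. We work on $[T-\delta,T]$, where a small $\delta$ is fixed at the end. In this proof $C$ does not depend on $\delta$, and $\Err$ denotes any quantity bounded by
\[
C_\delta(1+S_\eta)+C\delta^\beta J .
\]
If $\eta^2\ge\delta$, then $H_\eta+G_\eta\le C_\delta$. So assume $\eta^2<\delta$, and put $s'=s+\eta^2\le2\delta$.

Add two independent uniform variables to $\cF_0$. With the first, construct $\xi\sim\mu$ such that $\E|X_T-\xi|^2\le\eta^2$. By \eqref{eq:apriori}, (A.1) and (A.3),
\begin{align}
\E|X_t-\xi|^2&\le Cs'(1+J),\label{eq:l1}\\
\E|\sigma_t-\bs(X_t)|^2+\E\|\gamma_t-\bg(\xi,\cdot)\|_2^2&\le Cs'^\beta(1+J).\label{eq:l2}
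\end{align}

\emph{Step 1: reduction to a diffusion after the last essential jump.}
Let $E'_s=E_s$ for $s>\eta^2$ and $E'_s=\emptyset$ otherwise. Let $\Pi$ be the set of atoms $(t,z)$ of $N$ with $s<\delta$ and $z\in E'_s$. For small $\delta$, $\mathbb P(\Pi=\emptyset)\ge1-\theta$. Let $(\tau,\zeta)$ be the last atom of $\Pi$, with $\tau=T-\delta$ if $\Pi=\emptyset$. Put
\[
\ep=T-\tau\in[\eta^2,\delta],\qquad\tau'=T-\theta^2\ep .
\]
We will charge $G_\eta$ to $[\tau,\tau']$ and $H_\eta$ to $[\tau',T]$.

In the filtration $\cF_t\vee\sigma(\Pi)$, $B$ is still a Brownian motion and the rest of $N$ is still a Poisson measure. Their stochastic integrals are unchanged. On $(\tau,T]$ the process $X$ has jump coefficient $\gamma_t\1_{(E'_s)^c}$ and drift
\[
\hat u_t=u_t+b_t-\int_{E'_s}\gamma_t\dd\nu,\qquad\text{where}\quad\E|\hat u_t-u_t|^2\le Cs^{-\beta}(1+J).
\]
On $[\tau,T]$, solve the reflected equation
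\[
\dd X'_t=u'_t\dd t+\bs(X'_t)\dd B_t+\dd K'_t,\qquad u'_t=\hat u_t+\frac{X_t-X'_t}{s'},\qquad X'_\tau=X_\tau .
\]
Apply Lemma \ref{lem:comp} to $|D|^2/s'$, with $D=X-X'$:
\begin{align*}
&\frac{\E|D_T|^2}{\eta^2}+\E\int_\tau^T\frac{|D|^2}{s'^2}\dd t\\
&\qquad\le\E\int_\tau^T\Bigl(2dL^2|D|^2+2d\,|\sigma_t-\bs(X_t)|^2+\int_{(E'_s)^c}|\gamma_t|^2\dd\nu\Bigr)\frac{\dd t}{s'}.
\end{align*}
For small $\delta$ the first term on the right is absorbed on the left. The others are $\Err$, by \eqref{eq:l2} and Lemma \ref{lem:ess}; the range $s\le\eta^2$ adds at most $C\,\E\|\bg(\xi,\cdot)\|_2^2$. Hence
\begin{equation}\label{eq:red}
\E\int_\tau^T|u'|^2\dd t\le(1+\theta)J+\Err,\qquad\frac{\E|X'_T-\xi|^2}{\eta^2}=\Err .
\end{equation}

Let $N_*=1+\sup_{[\tau,T]}|X'|^2$. Lemma \ref{lem:skor} and Doob's inequality give
\[
\E\Bigl[\sup_{[\tau,T]}|X'-X'_\tau|^2\,\Big|\,\Pi\Bigr]\le C\ep\,\E\Bigl[N_*+\int_\tau^T|u'|^2\dd t\,\Big|\,\Pi\Bigr].
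\]
For small $\delta$ it follows that $\E[N_*\mid\Pi]\le C\E[1+|X'_T|^2+\ep\int_\tau^T|u'|^2\dd t\mid\Pi]$. Now $\E\log^2\ep\le C_\delta$, $\E|\xi|^4\le M$, $\log(1/\ep)\le\eta^{-2}$ and $\ep\log(1/\ep)\le C\delta^\beta$. So \eqref{eq:red} yields
\begin{equation}\label{eq:Nstar}
\E N_*\le\E[N_*\log(1/\ep)]=\Err .
\end{equation}

\emph{Step 2: the entropy term.}
Extend $\bs$ to $\R^d$ as an even function of each of the first $k$ coordinates. Let $\bar\mu$ be the sum of the $2^k$ mirror images of $\mu$. For $0<r\le1$ define
\[
h(r,x)=1+\int_{\{\bs>\eta\}}r^{-d/2}e^{-q^2/2}\,\bar\mu(\dd x'),\qquad q=\frac{|x-x'|}{\bs(x')\sqrt r},\qquad w=\log h .
\]
These functions are smooth, and $0\le w\le C\log(2/r)$. The kernel $g=r^{-d/2}e^{-q^2/2}$ satisfies
\[
\Bigl(-\partial_r+\frac12\bs(x)^2\Delta_x\Bigr)g=\Bigl(\frac{\bs(x)^2}{\bs(x')^2}-1\Bigr)\frac{q^2-d}{2r}\,g\le Cr^{-1/2}(1+q^4)g,
\]
because $|\bs(x)/\bs(x')-1|\le Lq\sqrt r$. Treating separately $q^4\le r^{-1/4}$ and $q^4>r^{-1/4}$, we find $q^4g\le r^{-1/4}g+C$. Thus $(-\partial_r+\frac12\bs^2\Delta)h\le Cr^{-3/4}h$, that is,
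\begin{equation}\label{eq:w}
\Bigl(-\partial_r+\frac12\bs^2\Delta\Bigr)w\le-\frac12\bs^2|\nabla w|^2+Cr^{-3/4}.
\end{equation}

Next we smooth the weight $\bs^2$. Let $\tilde\sigma=(\bs-L\eta)^+$ and
\[
a_0(x)=\inf_{x'}\bigl\{\tilde\sigma(x')^2+\theta^{-1}L^2|x-x'|^2\bigr\}.
\]
Then $\tilde\sigma^2/(1+\theta)\le a_0\le\tilde\sigma^2$, the function $\sqrt{a_0}$ is $L\theta^{-1/2}$-Lipschitz, and $a_0-\theta^{-1}L^2|x|^2$ is concave. Convolve $a_0$ with a smooth radial probability density supported in $\Bl(0,\eta)$. The result $a$ is smooth, and
\begin{equation}\label{eq:a}
\frac{((\bs-2L\eta)^+)^2}{1+\theta}\le a\le\bs^2,\qquad|\nabla a|\le C\sqrt a,\qquad\Delta a\le C .
\end{equation}

Let $\Psi(t,x)=2a(x)w(s',x)$. It is even in the first $k$ coordinates, so $K'$ does not contribute to It\^o's formula for $\Psi(t,X'_t)$. With $P=\sqrt a\,\bs|\nabla w|$, \eqref{eq:w} and \eqref{eq:a} give
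\begin{align*}
\Bigl(\partial_t+u'\cdot\nabla+\frac12\bs^2\Delta\Bigr)\Psi
&\le2(|u'|+C\bs)P-P^2+C\bs^2s'^{-3/4}+Cw(\bs|u'|+\bs^2)\\
&\le(1+\theta)|u'|^2+C\bs^2s'^{-3/4}.
\end{align*}
Since $\Psi(\tau',X'_{\tau'})\le CN_*\log(1/\ep)$, \eqref{eq:Nstar} yields
\begin{equation}\label{eq:Psi}
\E\Psi(T,X'_T)\le(1+\theta)\E\int_{\tau'}^T|u'|^2\dd t+\Err .
\end{equation}

It remains to bound $\Psi(T,x)$ from below. Put $Q=1+|\xi|^2+|x-\xi|^2/\eta^2$. If $\bs(\xi)>2(L+1)\eta$, then $\bs\ge\bs(\xi)/2>\eta$ on $\Bl(\xi,\eta)$. Keeping only this ball in $h$, and using $w\ge0$, we get
\[
\bs(\xi)^2w(\eta^2,x)\ge\bs(\xi)^2\log^+\rho_\eta(\xi)-CQ .
\]
If $\bs(\xi)\le2(L+1)\eta$ the same holds, since then $\bs(\xi)^2\log^+\rho_\eta(\xi)\le C$. Moreover $(1+\theta)a(x)\ge\bs(\xi)^2-2L\bs(\xi)(|x-\xi|+2\eta)$ and $w(\eta^2,x)\le C/\eta$. Therefore
\[
(1+\theta)\Psi(T,x)\ge2\bs(\xi)^2\log^+\rho_\eta(\xi)-CQ.
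\]
Take $x=X'_T$ and use \eqref{eq:red} and \eqref{eq:Psi}:
\begin{equation}\label{eq:Hlow}
H_\eta\le(1+\theta)^2\E\int_{\tau'}^T|u'|^2\dd t+\Err .
\end{equation}

\emph{Step 3: the jump term.}
We claim that
\begin{equation}\label{eq:Glow}
G_\eta\le(1+O(\theta))\,\E\frac{|X'_T-X_\tau|^2}\ep+\Err .
\end{equation}
Disintegrate $\dd t\otimes\cL_{(X_t,\xi)}$ with respect to $(t,X_t)$, and sample from the resulting kernel at $(t,X_{t-})$ using the second uniform variable. This gives an $\{\cF_t\}$-predictable process $\xi_t$ such that $(X_{t-},\xi_t)$ has the law of $(X_t,\xi)$ for almost every $t$. In particular $\xi_t\sim\mu$, and \eqref{eq:l1} and \eqref{eq:l2} hold for $\xi_t$.

Write $\E'$ for the expectation restricted to $\{\Pi\ne\emptyset\}$. On this event let $y_*=y(\xi_\tau,\zeta)$ and $\gamma_*=\bg(\xi_\tau,\zeta)$. Then $|X_\tau-y_*|\le|X_{\tau-}-\xi_\tau|+|\gamma_\tau(\zeta)-\gamma_*|$. The compensation formula gives
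\begin{equation}\label{eq:land}
\E'\frac{|X_\tau-y_*|^2+\ep^{2\beta}}\ep\le C(1+J)\int_{\eta^2}^\delta s^{\beta-1}\dd s=\Err .
\end{equation}
Define
\[
A=\bigl(r_{\ep^{1+\theta}}(y_*)\wedge|\gamma_*|\bigr)\1_{\{|\xi_\tau|+|\gamma_*|\le\ep^{-\beta}\}}.
\]
An atom of $\Pi$ is the last one with conditional probability at least $1-\theta$. Hence
\[
\E'\frac{A^2}\ep\ge(1-\theta)\int_{\eta^2}^\delta\int\int_{E_s}\bigl(r_{s^{1+\theta}}(y(x,z))\wedge|\bg|\bigr)^2\1_{\{|x|+|\bg|\le s^{-\beta}\}}\nu(\dd z)\mu(\dd x)\frac{\dd s}s .
\]
Removing the restriction to $E_s$ changes the integral by at most $C(1+S_\eta)$. Removing the indicator changes it by at most $C\iint|\bg|^2\log^+(|x|+|\bg|)\dd\nu\dd\mu\le C$, by (A.2). Extending the range to $s\le1$ changes it by at most $C_\delta$. The substitution $m=s^{1+\theta}$ and \eqref{eq:Gr} now give
\begin{equation}\label{eq:A1}
\E'\frac{A^2}\ep\ge\frac{1-\theta}{1+\theta}G_\eta-\Err .
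\end{equation}

On the other hand, $A\le|y_*-\xi|+\ep^\beta$ outside the event
\[
F=\{|\xi|\le2\ep^{-\beta},\ r_{\ep^{1+\theta}}(\xi)>\ep^\beta\}.
\]
Indeed, if $A>0$ and $|\xi|>2\ep^{-\beta}$, then $A\le\ep^{-\beta}\le|y_*-\xi|$. In the other case we use that $r_m$ is $1$-Lipschitz. Since $\xi\sim\mu$, \eqref{eq:rm} with $m=2^{-j(1+\theta)}$ and $r=2^{-j\beta}/4$ gives
\[
\mathbb P(F,\ 2^{-j-1}<\ep\le2^{-j})\le C2^{-j(1+\theta-2d\beta)},\qquad j\ge1 .
\]
On this event $A^2/\ep\le C2^{j(1+2\beta)}$. As $\theta>(2d+2)\beta$, summing over $j$ shows that $\E'[\1_FA^2/\ep]\le C$. Outside $F$,
\[
A\le|X'_T-X_\tau|+|X_\tau-y_*|+|X'_T-\xi|+\ep^\beta .
\]
Now \eqref{eq:Glow} follows from \eqref{eq:red}, \eqref{eq:land}, \eqref{eq:A1} and $\ep\ge\eta^2$.

\emph{Step 4: adding the two costs.}
Let $\omega=1$ on $[\tau,\tau']$ and $\omega=\theta$ on $(\tau',T]$. Put $\chi(t)=\theta\ep+\int_\tau^t\omega^{-1}\dd r$, so that $\chi(T)\le(1+2\theta)\ep$. By Lemma \ref{lem:comp}, the drift of $|X'_t-X_\tau|^2/\chi(t)$ is at most
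\[
\frac{2|X'-X_\tau||u'|}\chi-\frac{|X'-X_\tau|^2}{\omega\chi^2}+\frac{d\,\bs(X')^2}\chi\le\omega|u'|^2+\frac{CN_*}\ep .
\]
With \eqref{eq:Nstar} this gives
\[
\E\frac{|X'_T-X_\tau|^2}\ep\le(1+2\theta)\E\Bigl[\int_\tau^{\tau'}|u'|^2\dd t+\theta\int_{\tau'}^T|u'|^2\dd t\Bigr]+\Err .
\]
Insert this in \eqref{eq:Glow}, add \eqref{eq:Hlow}, and use \eqref{eq:red}. We obtain $H_\eta+G_\eta\le(1+O(\theta))J+\Err$. Finally fix $\delta$ so small that the coefficient of $J$ in $\Err$ is at most $\theta$.
\end{proof}

\subsection{The Minimal Energy}
\begin{theorem}[Formula for the minimal energy]\label{thm:main}
Assume \textnormal{(A.1)--(A.3)}. For every $\theta\in(0,1)$ and $M>0$ there is a constant $C=C(d,T,x_0,L,\kappa,M,\theta)$ such that
\[
(1-\theta)(H_\eta+G_\eta)-C(1+S_\eta)\ \le\ V_\eta(\mu)\ \le\ (1+\theta)(H_\eta+G_\eta)+C(1+S_\eta)
\]
for every law $\mu$ on $\cO$ with $\int|x|^4\dd\mu\le M$ and every $\eta\in(0,1]$. If $S_0(\mu)<\infty$, the same holds for $\eta=0$, where $V_0$, $H_0$ and $G_0$ may be infinite.
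\end{theorem}
\begin{proof}
Apply Propositions \ref{prop:up} and \ref{prop:low} with a small multiple of $\theta$. Only the lower bound at $\eta=0$ remains. It follows from $V_0\ge V_\eta$ and $S_\eta\le S_0$, since $H_0+G_0\le\liminf_{\eta\downarrow0}(H_\eta+G_\eta)$ by Fatou's lemma.
\end{proof}

\begin{remark}
The term $S_\eta$ cannot be deleted. Take $k=0$, $b=0$, $\sigma=1$ and $\gamma=z$, with $\nu$ supported in the unit ball and $\int|z|^2\log(1/|z|)\nu(\dd z)=\infty$. The uncontrolled terminal law $\mu$ has $V_\eta(\mu)=0$. Its density is bounded, so $G_\eta(\mu)\uparrow G_0(\mu)=\infty$.
\end{remark}

\subsection{Large Terminal Penalties}
For $\lambda>0$ consider the unconstrained McKean--Vlasov control problem
\[
U_\lambda(\mu)=\inf_\alpha\bigl\{J(\alpha)+\lambda W_2^2(\cL_{X_T},\mu)\bigr\}.
\]
The next result needs no logarithmic moment condition.

\begin{corollary}[The logarithmic law]\label{cor:log}
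Assume \textnormal{(A.1)--(A.3)} and $\int|x|^4\dd\mu<\infty$. Suppose that the local dimension $\dim_\mu(x)=\lim_{r\downarrow0}\log\mu(\Bl(x,r))/\log r$ exists for $\mu$-a.e.\ $x$ with $\bs(x)>0$. Then
\[
\lim_{\lambda\to\infty}\frac{U_\lambda(\mu)}{\log\lambda}=\lim_{\eta\downarrow0}\frac{V_\eta(\mu)}{\log(1/\eta^2)}=c(\mu),
\]
where
\[
c(\mu)=\int\bs(x)^2\bigl(d-\dim_\mu(x)\bigr)\mu(\dd x)+\iint\operatorname{dist}\bigl(y(x,z),\operatorname{supp}\mu\bigr)^2\nu(\dd z)\mu(\dd x).
\]
\end{corollary}
\begin{proof}
Divide each functional by $\log(1/\eta^2)$ and use dominated convergence. The limit for $S_\eta$ is $0$. Since $\rho_0>0$ $\mu$-a.e., we have $\dim_\mu\le d$, and the limit for $H_\eta$ is the first term of $c(\mu)$. For $G_\eta$ the inner integral tends to
\[
\int_0^{|\bg|}2r\1_{\{\mu(\Bl(y,r))=0\}}\dd r=\operatorname{dist}(y,\operatorname{supp}\mu)^2,
\]
because this distance is at most $|\bg|$ when $x\in\operatorname{supp}\mu$. Theorem \ref{thm:main}, with $\theta\downarrow0$ at the end, gives the limit for $V_\eta$.

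Next, $\min\{V_\eta,\lambda\eta^2\}\le U_\lambda\le V_\eta+\lambda\eta^2$ for every $\eta$. Take $\eta^2=(\log\lambda)^2/\lambda$ on the left and $\eta^2=1/\lambda$ on the right.
\end{proof}

For example, take the half-line with $\sigma=1$ and jumps of size $+1$ at rate one, and let $\mu$ be the middle-thirds Cantor measure. Then $c(\mu)=1-\log2/\log3+3/8$. With jumps of size $-1$ the last term disappears, because the reflection sends every jump to $0\in\operatorname{supp}\mu$.

\subsection{Exactly Reachable Laws}
\begin{corollary}\label{cor:exact}
Assume \textnormal{(A.1)--(A.3)}, $\int|x|^4\dd\mu<\infty$ and $S_0(\mu)<\infty$. Then some admissible control has $\cL_{X_T}=\mu$ if and only if
\[
\int\bs^2\log^+\rho_0\,\dd\mu<\infty\quad\text{and}\quad\iint\int_0^{|\bg(x,z)|}r\log\frac1{\mu(\Bl(y(x,z),r))}\,\dd r\,\nu(\dd z)\mu(\dd x)<\infty .
\]
\end{corollary}
\begin{proof}
This is Theorem \ref{thm:main} with $\eta=0$.
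\end{proof}

The criterion involves neither $b$ nor $x_0$, and it involves $\sigma$ and $\gamma$ only at $(T,\mu)$. A singular part of $\mu$ is allowed only on the set where the target itself makes the diffusion coefficient vanish.

\begin{remark}
The lower bound also applies to the model of \cite{LuWang} with a compact action set, provided (A.3) holds. Regard the whole relaxed drift as $u$, and take $b=0$. By \cite[Lemma 3.1]{LuWang}, the energy and the fourth moment are bounded uniformly over relaxed controls. Hence every terminal law $\mu$ of that model satisfies $H_0(\mu)+G_0(\mu)\le C(1+S_0(\mu))$, with one constant $C$.
\end{remark}

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\section{Auxiliary Theorems}
\begin{lemma}[Skorokhod map \cite{Tanaka}]\label{lem:skor}
The reflection of $I$ is given by $K^i_t=\sup_{r\le t}(-I^i_r)^+$ for $i\le k$. The map $I\mapsto X$ is Lipschitz for the supremum norm, with a constant that depends only on $d$. In particular $\sup_{r\in[t,t']}|X_r-X_t|\le C\sup_{r\in[t,t']}|I_r-I_t|$.
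\end{lemma}

The mutual information $I(Z;Y)$ is the entropy of $\cL_{(Z,Y)}$ relative to $\cL_Z\otimes\cL_Y$.

\begin{lemma}[Innovations and information {\cite{Duncan,KZZ}, \cite[Theorems 7.12 and 16.3]{LS}}]\label{lem:duncan}
Let $B'$ be a Brownian motion on $[t_0,t_1]$ independent of $(Z,Z')$, where $I(Z;Z')<\infty$. Let $\Theta$ be the unique strong solution of $\dd\Theta_t=\varphi_t\dd t+\dd B'_t$, $\Theta_{t_0}=0$, where $\varphi$ is a nonanticipative functional of $(Z,Z',\Theta)$ with $\E\int|\varphi|^2\dd t<\infty$. Let $\cG_t=\sigma(Z',\Theta_r:r\le t)$ and $\hat\varphi_t=\E[\varphi_t\mid\cG_t]$. Then $\Theta-\int\hat\varphi\,\dd t$ is a $\cG$-Brownian motion, and
\[
I\bigl(Z;(Z',\Theta)\bigr)-I(Z;Z')=\frac12\E\int_{t_0}^{t_1}\bigl(|\varphi_t|^2-|\hat\varphi_t|^2\bigr)\dd t .
\]
\end{lemma}

\begin{lemma}[Information inequalities \cite{PW}]\label{lem:info}
\textnormal{(i)} $I(Z;g(Y))\le I(Z;Y)$ for every measurable $g$.

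\textnormal{(ii)} If $\Gamma$ is a standard Gaussian vector in $\R^d$ independent of $Z$, and $v>0$, then $I(Z;Z+\sqrt v\,\Gamma)\le\frac d2\log(1+\E|Z|^2/v)$.

\textnormal{(iii)} If $\E F(Z,Y)^-<\infty$ and $\sup_y\E e^{F(Z,y)}\le C$, then $I(Z;Y)\ge\E F(Z,Y)-\log C$.
\end{lemma}

\end{document}
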